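# A Planted Clique Barrier to Estimating the Inverse of a Large Sparse Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how accurately the inverse of a sparse but ill-conditioned covariance matrix can be estimated in polynomial time. There are $T$ independent Gaussian observations on $N$ variables, and the correlation matrix has condition number at most $\kappa$ and at most $m$ non-zero elements per row. Both $T$ and $\kappa$ grow as powers of $N$, while $m=N^{o(1)}$ with $m\ge\exp[(\ln N)^{3/4}]$. Under the planted clique conjecture, the best worst-case relative error attainable in polynomial time is shown to be $\min\{1,\kappa/\sqrt T,\sqrt{N/T}\}$, up to a factor $N^{o(1)}$. No tractable repair therefore improves on the better of the multiple testing estimator and the sample covariance matrix by a power of $N$. For $N^{1/3}\ll\kappa\ll N$ the obstacle is computational: exhaustive search needs only about $\sqrt{\kappa N}$ observations, rather than $\min(\kappa^2,N)$. A gap in the same range is established when it is the inverse that is sparse. For bounded $m$ the lower bound is shown to fail.

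**JEL classification:** C13, C55, C58

**Keywords:** Sparse covariance matrices, inverse, multiple testing, condition number, planted clique, locally decodable codes

## 1 Introduction

Large covariance matrices are often estimated in order to be inverted. Generalised least squares, Wald tests and portfolio selection all use the inverse, and are most sensitive to the directions in which the variance is smallest. When the cross-section dimension, $N$, exceeds the number of observations, $T$, the sample covariance matrix is singular and has to be regularised.

Two approaches are common. Shrinkage, as in Ledoit and Wolf (2004), guarantees invertibility but makes no use of sparsity. Thresholding, developed by Bickel and Levina (2008) and Cai and Liu (2011), sets small elements to zero. Bailey, Pesaran and Smith (2019, BPS) choose the threshold by multiple testing (MT) of the pairwise correlations, and so avoid cross-validation. Cai and Zhou (2012) show that thresholding is minimax rate optimal in the spectral norm. Its guarantees carry over to the inverse if the eigenvalues are bounded away from zero.

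In practice the inverse has proved troublesome. Thresholding can destroy positive definiteness (Guillot and Rajaratnam, 2012; Damase and Pascoe, 2026). Fan, Liao and Mincheva (2013) restrict the threshold to values that preserve it. In the experiments of BPS this rule gives average spectral errors for the inverse as large as $10^6$, which their own shrinkage step reduces to below six (Tables D4 and D5 of their supplement). The underlying difficulty is that inversion can multiply errors by the condition number, $\kappa$. The guarantee for thresholding then requires $T\gg\kappa^2$, and that for the sample covariance matrix requires $T\gg N$. This leaves open whether a better repair, or a different method altogether, could work with fewer observations.

We answer this question for Gaussian observations, with $T$ and $\kappa$ growing as powers of $N$. Theorem 1, the main result, assumes the planted clique conjecture and allows $\exp[(\ln N)^{3/4}]$ non-zero elements per row, a number that grows more slowly than any power of $N$. It shows that no polynomial-time estimator improves on the better of the two guarantees by more than a factor $N^{o(1)}$. This holds even if only the smallest eigenvalue is to be estimated.

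Theorem 2, which does not use the conjecture, identifies the nature of this barrier. Exhaustive search needs only about $\sqrt{\kappa N}$ observations, so statistical and computational limits differ when $N^{1/3}\ll\kappa\ll N$. If the number of non-zero elements per row is bounded, the barrier can be passed in polynomial time, so some growth in that number is necessary for Theorem 1.

The closest earlier results concern sparse principal components (Berthet and Rigollet, 2013; Gao, Ma and Zhou, 2017; Brennan and Bresler, 2019, 2020) and sparse matrix detection (Cai and Wu, 2020). There the clique appears as a dense block of the matrix. The resulting gaps are at most polynomial in the row sparsity, and hence only of order $N^{o(1)}$ in our setting. We hide a clique of size nearly $\sqrt N$ in a matrix with $N^{o(1)}$ non-zero elements per row. Ill-conditioning is known to cause a gap in sparse regression when the estimator must itself be sparse (Zhang, Wainwright and Jordan, 2014). Our estimators may take any form. For ill-conditioned graphical models, Misra, Vuffray and Lokhov (2020) and Kelner et al. (2020) study recovery of the graph, whereas our results concern the matrix itself.

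Section 2 states the results and outlines the construction, and Section 3 concludes. Appendix A contains the technical lemmas, Appendix B proves the main results, and Appendix C gives the sources of the techniques used.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $e_i$ is the $i$th coordinate vector. $A\preceq B$ means that $B-A$ is positive semi-definite. A standard normal matrix has independent $N(0,1)$ elements. $K$ denotes a positive constant whose value may change from line to line. Distances between distributions are in total variation.

## 2 Estimating the inverse: main results

### 2.1 The MT estimator and its inverse

**Assumption 1** The $N\times1$ vectors $y_1,\dots,y_T$ are independent $N(0,\Sigma)$, with $\Sigma$ positive definite.

Let $\mathcal C(m,\kappa)$ be the class of positive definite matrices that have at most $m$ non-zero elements in each row and, once scaled to have a unit diagonal, satisfy $\lambda_{\max}/\lambda_{\min}\le\kappa$. For estimators $\mathring\Sigma$, $\mathring\Omega$ and $\mathring\lambda$ of $\Sigma$, $\Sigma^{-1}$ and $\lambda_{\min}(\Sigma)$, with $\mathring\Sigma$ symmetric, consider the losses

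$$
L_1=\|\Sigma^{-1/2}\mathring\Sigma\Sigma^{-1/2}-I_N\|,\qquad
L_2=\frac{\|\mathring\Omega-\Sigma^{-1}\|}{\|\Sigma^{-1}\|},\qquad
L_3=\left|\frac{\mathring\lambda}{\lambda_{\min}(\Sigma)}-1\right|.
$$

The first is the largest proportional error in the estimated variance of a portfolio. The second is the spectral loss reported by BPS, made free of units. If $L_1\le\delta\le1/2$, then $\mathring\Sigma$ is positive definite and $\mathring\Omega=\mathring\Sigma^{-1}$ has $L_2\le2\delta$. If $L_2\le\delta\le1/2$, then $\mathring\lambda=1/\|\mathring\Omega\|$ has $L_3\le2\delta$.

Let $\hat\Sigma=(\hat\sigma_{ij})=T^{-1}\sum_ty_ty_t'$, with sample correlations $\hat\rho_{ij}$. The MT estimator keeps the diagonal of $\hat\Sigma$ and has off-diagonal elements

$$
\hat\sigma_{ij}\,I\left(\sqrt T|\hat\rho_{ij}|>c_p(N)\right),\qquad c_p(N)=\Phi^{-1}\left(1-\frac{p}{2f(N)}\right).
$$

We fix $0<p<1$ and set $f(N)=N^3$. The following benchmark is standard.

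**Proposition 1** *Suppose that Assumption 1 holds, $N\to\infty$ and $\ln N/T\to0$. With probability tending to one, uniformly over $\Sigma\in\mathcal C(m,\kappa)$, the MT estimator has $L_1\le Km\kappa\sqrt{\ln N/T}$ and, if $T\ge N$, the sample covariance matrix has $L_1\le K\sqrt{N/T}$.*

### 2.2 A lower bound for polynomial-time estimators

In the planted clique problem a graph on $n$ vertices is observed. Under the null hypothesis, edges are present independently with probability $1/2$. Under the alternative, all edges among $k$ uniformly chosen vertices are then added.

**Assumption 2 (planted clique conjecture)** Let $n\to\infty$ along any sequence, with $k=o(\sqrt n)$. For every sequence of randomised polynomial-time tests, the limit inferior of the sum of the two error probabilities is at least $1/2$.

This is the usual assumption in the work cited above, and Barak et al. (2019) provide evidence for it. Algorithms are given the sizes of the problem, and may use exact real arithmetic, elementary functions, eigendecompositions, and uniform and normal random numbers. See Ma and Wu (2015) on discretisation. Write

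$$
\bar m_N=\exp\left[(\ln N)^{3/4}\right]=N^{o(1)}.
$$

**Theorem 1** *Suppose that Assumptions 1 and 2 hold. Let $N\to\infty$ with $m\ge\bar m_N$, $\kappa\ge N^{c}$ and $T\le N^{1/c}$ for some fixed $c>0$, and set*

$$
\delta_{NT}=\frac1{(\ln N)^2}\min\left\{1,\sqrt{\frac{\min(\kappa^2,N)}{\bar m_N\,T}}\right\}.
$$

*Then for $i=1,2,3$, every randomised polynomial-time estimator satisfies*

$$
\liminf_{N\to\infty}\ \sup_{\Sigma\in\mathcal C(m,\kappa)}\Pr(L_i>\delta_{NT})\ge\frac14. \tag{1}
$$

*For $L_1$, (1) also holds with the supremum taken over $\Sigma^{-1}\in\mathcal C(m,\kappa)$.*

**Remark 1** The theorem covers any polynomial-time choice of threshold, shrinkage weight or penalty. It also holds for the multivariate $t$ observations in Lemma 7 of the BPS supplement, since these are obtained by multiplying Gaussian observations by independent scalars. The class with a sparse inverse is of interest because their autoregressive and spatial designs, C and D, have banded inverses.

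**Remark 2** No lower limit is placed on the non-zero correlations. The matrices used in the proof contain correlations too weak to be detected one at a time, and the theorem says nothing about classes that exclude them.

### 2.3 Estimators that pass the barrier

**Theorem 2** *Suppose that Assumption 1 holds, that $m$ and $\kappa\le N$ are given, and that $N\to\infty$. In each case below there are a constant $K$ and an estimator such that, if $T\ge K\omega(\ln N)^2$, then*

$$
L_1\le K\sqrt{\frac{\omega\ln N}{T}}
$$

*with probability tending to one, uniformly over the class.*

*(i) $\Sigma\in\mathcal C(m,\kappa)$ and $\omega=m\sqrt{\kappa N}$, with no limit on computing time.*

*(ii) $\Sigma\in\mathcal C(m,\kappa)$ with $m$ fixed, and $\omega=N(\kappa/N)^{1/(2m+2)}\ln N$. Here the estimator runs in polynomial time and $K$ depends on $m$.*

*(iii) $\Sigma^{-1}\in\mathcal C(m,\kappa)$ and $\omega=m\sqrt{\kappa N}$, with no limit on computing time.*

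The estimators in (i) and (iii) extend multiple testing from pairs of variables to the variances of sparse combinations of them. Part (ii), with $\kappa=\sqrt N$, shows that Theorem 1 is false for bounded $m$.

To compare the results, say that an estimator *attains* the exponent $\gamma>0$ if $\sup_{\Sigma\in\mathcal C(m,\kappa)}\Pr(L_i>N^{-\gamma})\to0$. The *best exponent* is the supremum of those attained, or zero if there are none.

**Corollary 1** *Suppose that Assumptions 1 and 2 hold. Let $\bar m_N\le m=N^{o(1)}$, $\kappa=N^a$ and $T=\lceil N^b\rceil$, where $0<a\le1$ and $b>0$. For each of the three losses, the best exponent among polynomial-time estimators is exactly*

$$
\tfrac12\max\{0,\ b-\min(2a,1)\}.
$$

*Among all estimators it is at least $\frac12[b-(1+a)/2]$, which is strictly larger whenever $1/3<a<1$ and $b>(1+a)/2$.*

For example, take $\kappa=\sqrt N$ and $T=N^{7/8}$. Exhaustive search has an error of at most $N^{-1/16+o(1)}$. Every polynomial-time estimator has, at some $\Sigma$ in the class, an error above $(\ln N)^{-2}$ with probability at least $1/4-o(1)$.

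### 2.4 How a clique is hidden in a sparse matrix

A $k\times k$ block of weak correlations, each of size $\epsilon$, moves an eigenvalue by about $\epsilon k$. Such a block is hard to find, but it is not sparse. We place it inside the eigenspace belonging to the smallest eigenvalue of a known sparse matrix. Viewed through the inverse, a vector matters largely through its projection on that eigenspace.

Lemma 2 gives each vertex of the graph $k$ sparse vectors that have the *same* projection but little overlap in their supports. In the language of coding theory, the eigenspace is a locally decodable code. The edges at a clique vertex are spread over these vectors, so their effects add up in the eigenspace while no row of $\Sigma$ acquires many non-zero elements. The code has length $k^{1+o(1)}$, which leads to $\kappa\approx k$ and $N\approx k^2$.

The graph must then be converted into observations. The perturbation has high rank, so reductions designed for a single spike do not apply. Regressing one group of variables on another creates second-order terms that destroy sparsity. Lemma 4 instead uses the graph as a noisy matrix multiplier, and evaluates a power series chosen so that the accumulated noise completes the required covariance matrix.

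## 3 Concluding remarks

Under the planted clique conjecture and in the setting of Corollary 1, the better of the MT estimator and the sample covariance matrix has the best worst-case exponent for the inverse that is available in polynomial time. Repairs may be valuable in finite samples, but they cannot improve that exponent, although for $N^{1/3}\ll\kappa\ll N$ the data contain the information to do so.

Three questions remain. Our lower bound on the error never exceeds $(\ln N)^{-2}$, so it does not rule out very slow consistency. It does not match the upper bound when $m$ is a power of $N$. Finally, we have not determined the best polynomial-time rate for $m<\bar m_N$.

## Appendix A Technical Lemmas

### A.1 Statement of technical lemmas

Lemmas 2 to 4 are used for Theorem 1, and Lemmas 5 and 6 for Theorem 2. Given a set $\mathcal D$ of vectors, a vector is called *$s$-sparse* if it is a linear combination of at most $s$ members of $\mathcal D$.

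**Lemma 1** *(a) Let $Z$ be an $s\times T$ standard normal matrix, $t>0$ and $\delta=(\sqrt s+t)/\sqrt T$. With probability at least $1-2e^{-t^2/2}$,*

$$
\|Z\|\le\sqrt T+\sqrt s+t,\qquad\|T^{-1}ZZ'-I_s\|\le2\delta+\delta^2.
$$

*(b) Let $\hat\Gamma$ be the sample covariance matrix of $T_0$ independent $N(0,\Gamma)$ vectors, and let $\mathcal D$ be a fixed set of at most $2N$ vectors. Put $\alpha=K_0\sqrt{\ln N/T_0}$, for a sufficiently large absolute constant $K_0$. With probability at least $1-N^{-2}$, for all $s\le\alpha^{-2}$ and all $s$-sparse $v$,*

$$
|v'(\hat\Gamma-\Gamma)v|\le\alpha\sqrt s\,\min(v'\Gamma v,\ v'\hat\Gamma v). \tag{A.1}
$$

**Lemma 2** *Let $r\to\infty$, $k\le r$ and $q=\exp[(\ln r)^{7/10}]$. In time polynomial in $r$, and with probability tending to one, one can construct an integer $\ell\le qr$, a symmetric $\ell\times\ell$ matrix $F$, and $\ell\times r$ matrices $U,C_1,\dots,C_k$ with the following properties.*

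*(a) $F$ has a constant diagonal, at most $q$ non-zero elements per row, and eigenvalues in $\{0\}\cup[1/q,1]$.*

*(b) $U'U=I_r$ and $\Pi C_g=U$ for all $g$, where $\Pi$ is the orthogonal projection on the null space of $F$.*

*(c) Each column of each $C_g$ has at most $q$ non-zero elements, and any given position is non-zero in at most $q$ of the matrices $C_1,\dots,C_k$.*

*(d) $\|C_g\|^2\le2q\ell$ for all $g$.*

**Lemma 3** *Let $x\in\{0,1\}^n$ be the indicator of the planted clique, with $x=0$ under the null hypothesis, and let $\mu=(32J\ln n)^{-1/2}$. In time polynomial in $n$ and $J$, the graph can be transformed into $J$ matrices whose off-diagonal elements have, conditionally on $x$, a joint distribution within $K/n$ of that of the off-diagonal elements of*

$$
G_j=\mu xx'+Z_j,\qquad j=1,\dots,J, \tag{A.2}
$$

*where the $Z_j$ are independent $n\times n$ standard normal matrices.*

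**Lemma 4** *Let $n=kr$, $N\ge k\ell$ and $J=\lceil\log_2(NT)\rceil$, and let $B_1,\dots,B_k$ be known $\ell\times r$ matrices with $\|B_g\|^2\le2$. For an $n\times n$ matrix $X$ with $r\times r$ blocks $X_{gh}$, let $\mathcal M(X)$ have the $\ell\times\ell$ blocks*

$$
\mathcal M(X)_{gh}=B_hX_{gh}B_g'\quad(g\ne h),\qquad\mathcal M(X)_{gg}=0.
$$

*Put*

$$
\epsilon=\frac{\mu}{28\sqrt{J(n+T)}},\qquad M=\epsilon\,\mathcal M(xx'),
$$

*and suppose that $\|M\|\le1/2$. Let $\Psi(\zeta)$ be either $1-\zeta/4$ or $(1-\zeta/4)^{-1}$. Given the off-diagonal elements of (A.2), but not $x$, one can generate in polynomial time $T$ vectors whose joint distribution is within $2Jke^{-n/2}+K(NT)^{-1/2}$ of that of $T$ independent $N(0,\Psi(M))$ vectors.*

**Lemma 5** *Let $E$ be a symmetric matrix such that*

$$
|v'Ev|\le\beta\sqrt s\,\|v\|^2\quad\text{for all } s\le\beta^{-2}\text{ and all }s\text{-sparse }v. \tag{A.3}
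$$

*Let $u=\sum_ib_iw_i$ be a unit vector, where each $w_i$ is $2m$-sparse, and put $\rho=\sum_i|b_i|\,\|w_i\|$. Then $\min(1,|u'Eu|)\le6\beta\rho\sqrt m$.*

**Lemma 6** *Consider case (i) or (ii) of Theorem 2. Suppose that a matrix $H\succeq\Sigma$ with $\|H\|\|H^{-1}\|\le6\kappa$ is given, together with $T_0\ge K\omega\ln N$ observations independent of $H$, where $K$ is sufficiently large. Then one can compute a symmetric matrix $A$ such that, with probability at least $1-KN^{-2}$,*

$$
\|H^{-1/2}(A-\Sigma)H^{-1/2}\|\le K\sqrt{\omega\ln N/T_0}.
$$

*In case (ii) the computation takes polynomial time.*

### A.2 Proofs of lemmas

**Proof of Lemma 1.** Part (a) follows from Theorem II.13 of Davidson and Szarek (2001). For (b), apply (a) with $t=K\sqrt{s\ln N}$ to the standardised observations on each of the at most $(2N)^s$ subspaces spanned by $s$ members of $\mathcal D$, and sum the probabilities over subspaces and over $s$. For large $K_0$ this bounds the left side of (A.1) by $\frac12\alpha\sqrt s\,v'\Gamma v$ whenever $\alpha\sqrt s\le1$. In particular $v'\Gamma v\le2v'\hat\Gamma v$, and (A.1) follows. ∎

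**Proof of Lemma 2.** Set

$$
d=\lceil(\log_2r)^{1/3}\rceil+1,\qquad D=d^2,\qquad Q=2^{d+1}D,\qquad\ell=Q^D,
$$

and index coordinates by $z\in\mathbb Z_Q^D$. Since $d^3=\log_2r+O(d^2)$, the logarithms of $\ell/r$, $6Q^d$ and $D^2Q^4$ are all $O(d^2\ln d)$. These three numbers are therefore at most $q$ for large $r$. Also $\ell\ge r$.

The $2^{d^3}-1$ non-zero points of $\{0,\dots,2^d-1\}^D$ have integer squared lengths below $D4^d$. Some value $\tau$ is thus shared by at least $(2^{d^3}-1)/(D4^d)\ge2^{(d-1)^3}\ge r$ of them. Let $\mathcal S_0$ consist of $r$ such points, and let

$$
\mathcal S=\{b\in\mathbb Z^D:\|b\|^2=\tau\}\subset(-Q/2,Q/2)^D.
$$

The vectors $\chi_b(z)=\ell^{-1/2}\exp(2\pi\mathrm i\,b'z/Q)$, for integer $b\in(-Q/2,Q/2]^D$, form an orthonormal basis. Let $F_0$ have the eigenvalue $(\|b\|^2-\tau)/(DQ^2)$ on $\chi_b$, and put $F=F_0^2$.

This eigenvalue is a sum of even functions of the individual coordinates of $b$. Hence $F_0$ is real, symmetric and translation invariant, and it links two indices only if they differ in at most one coordinate. It follows that $F$ has a constant diagonal and at most $(DQ)^2$ non-zero elements per row. Its non-zero eigenvalues lie in $[(DQ^2)^{-2},1]$, and its null space is spanned by $\{\chi_b:b\in\mathcal S\}$. This proves (a).

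Let $U$ have the columns $u_a=(\chi_a+\chi_{-a})/\sqrt2$, $a\in\mathcal S_0$. They are real and orthonormal, with elements bounded by $\sqrt{2/\ell}$. Write each $a\in\mathcal S_0$ in binary as

$$
a=\sum_{j=0}^{d-1}2^ja^{(j)},\qquad a^{(j)}\in\{0,1\}^D,
$$

and let $\mathbb W_a$ be the subgroup of $\mathbb Z_Q^D$ generated by the $a^{(j)}$. Then $|\mathbb W_a|\le Q^d$. We claim that for any coset $S$ of $\mathbb W_a$, any $b\in\mathcal S$ and $\tilde a\in\{a,-a\}$,

$$
\frac1{|S|}\sum_{z\in S}\exp\left[2\pi\mathrm i\,(\tilde a-b)'z/Q\right]=I(b=\tilde a). \tag{A.4}
$$

The average vanishes unless $(\tilde a-b)'a^{(j)}\equiv0\pmod Q$ for every $j$. But $|(\tilde a-b)'a^{(j)}|\le2\sqrt{\tau D}<Q$, so these congruences force the integers themselves to be zero. Then $(\tilde a-b)'a=0$, which gives $b'\tilde a=\tau$ and $\|b-\tilde a\|^2=0$. This proves (A.4).

For each $g$ and $a$, draw a uniform coset $S_{ga}$ of $\mathbb W_a$, independently. Let column $a$ of $C_g$ be

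$$
c_{ga}(z)=\frac{\ell}{|S_{ga}|}\,u_a(z)\,I(z\in S_{ga}).
$$

By (A.4), $c_{ga}$ and $u_a$ have the same inner product with every $\chi_b$, $b\in\mathcal S$. This proves (b). Each $c_{ga}$ has at most $Q^d$ non-zero elements, and $\|c_{ga}\|^2\le2\ell$.

For fixed $(z,a)$ count the $g$ with $z\in S_{ga}$, and for fixed $(z,g)$ count the $a$ with $z\in S_{ga}$. Each count is a sum of independent indicators with total mean at most $rQ^d/\ell\le q/6$. By Chernoff's bound it exceeds $q$ with probability at most $2^{-q}$. There are at most $2qr^2$ counts, so with probability tending to one none exceeds $q$. The first set of counts gives (c). The second shows that each row of $C_g$ has at most $q$ non-zero elements. By the Cauchy–Schwarz inequality,

$$
\|C_gv\|^2\le q\sum_av_a^2\|c_{ga}\|^2\le2q\ell\|v\|^2,
$$

which is (d). ∎

**Proof of Lemma 3.** Let $\mu_0=(16\ln n)^{-1/2}$, and let $\phi$ be the standard normal density. Independently for each pair of vertices, draw a number from $N(\mu_0,1)$ if the edge is present. If it is absent, draw from the density $[2\phi(z)-\phi(z-\mu_0)]_+/(1+\varepsilon)$, where

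$$
\varepsilon=\int[\phi(z-\mu_0)-2\phi(z)]_+\,dz\le\Phi\left(\frac{\mu_0}2-\frac{\ln2}{\mu_0}\right)\le n^{-3}.
$$

The latter draw can be made by rejection from $\phi$ with acceptance probability at least $1/2$, stopping after $n$ trials.

A pair inside the clique yields exactly $N(\mu_0,1)$. For any other pair, the equal mixture of the two densities is at least $\phi/(1+\varepsilon)$, and so is within $\varepsilon$ of $N(0,1)$. The total error is at most $n^2(\varepsilon+2^{-n})$.

Now append $2J-1$ independent $N(0,1)$ variables to each number, and multiply by an orthogonal matrix whose first column has all elements $(2J)^{-1/2}$. This gives $2J$ independent normal variables with unit variance, whose mean is $\mu$ inside the clique and zero otherwise. Assign them to the two positions of the pair in each of the $J$ matrices. ∎

**Proof of Lemma 4.** Note that $M$ is symmetric. Put $\sigma^2=1/(4J)$ and

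$$
\theta(\zeta)=\left[\Psi(\zeta)-\sigma^2\sum_{i=0}^{J-1}\zeta^{2i}\right]^{1/2}=\sum_{i\ge0}\theta_i\zeta^i. \tag{A.5}
$$

On the closed unit disc the expression in brackets is within $1/3+1/4$ of one. Its principal square root is therefore analytic there and bounded by $\sqrt2$. The $\theta_i$ are real, and $|\theta_i|\le\sqrt2$ by Cauchy's estimate.

Draw independent $k\ell\times T$ standard normal matrices $W_0,\dots,W_J$, and set $V_J=\theta_JW_0$. For $j=J,\dots,1$, form the linear map

$$
\mathcal A_j(Z)=\frac{\epsilon}{\mu\sigma}\,\mathcal M(Z)V_j
$$

between spaces of matrices with the Frobenius inner product. Stop if $\|\mathcal A_j\|>1$. Otherwise set

$$
V_{j-1}=\theta_{j-1}W_0+\sigma\left[\mathcal A_j(G_j)+(I-\mathcal A_j\mathcal A_j^*)^{1/2}(W_j)\right].
$$

The output consists of the columns of $V_0$. Substituting (A.2) gives

$$
V_{j-1}=\theta_{j-1}W_0+MV_j+\sigma\Xi_j,\qquad\Xi_j=\mathcal A_j(Z_j)+(I-\mathcal A_j\mathcal A_j^*)^{1/2}(W_j). \tag{A.6}
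$$

Conditionally on $W_0$ and all earlier steps, $\Xi_j$ is standard normal. For the analysis, continue the recursion in (A.6) with $\Xi_j=W_j$ once the algorithm has stopped. Then $W_0,\Xi_J,\dots,\Xi_1$ are independent standard normal matrices. The columns of $V_j$ are therefore independent and normal, with mean zero and covariance matrix

$$
\left(\sum_{i=j}^J\theta_iM^{i-j}\right)^2+\sigma^2\sum_{i=0}^{J-j-1}M^{2i}\preceq9I. \tag{A.7}
$$

Since $\|\sum_{i>J}\theta_iM^i\|\le\sqrt2\,2^{-J}$, (A.5) shows that for $j=0$ this matrix is within $6\cdot2^{-J}$ of $\Psi(M)\succeq\frac78I$ in spectral norm. The Kullback–Leibler divergence between the two joint distributions is thus at most $KNT4^{-J}\le K/(NT)$. Pinsker's inequality gives the second term in the stated bound.

It remains to bound the probability of stopping. Let $Y$ be a $k\ell\times T$ matrix, and denote the row blocks of $Y$ and $V_j$ by $Y_g$ and $V_{j,h}$. For $g\ne h$, block $(g,h)$ of $\mathcal A_j^*(Y)$ is $(\epsilon/\mu\sigma)B_h'Y_gV_{j,h}'B_g$, and the diagonal blocks are zero. Moreover

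$$
\sum_h\|B_h'Y_gV_{j,h}'B_g\|_F^2\le2\|Y_gV_j'(I_k\otimes B_g)\|_F^2\le2\|Y_g\|_F^2\,\|(I_k\otimes B_g')V_j\|^2.
$$

Hence $\|\mathcal A_j\|\le\sqrt2\,(\epsilon/\mu\sigma)\max_g\|(I_k\otimes B_g')V_j\|$.

By (A.7), each matrix in this maximum is $n\times T$ with independent normal columns, whose common covariance matrix is at most $18I$. By Lemma 1(a), with probability at least $1-2Jke^{-n/2}$ all of them, for all $j$, have norm at most

$$
\sqrt{18}\,(2\sqrt n+\sqrt T)\le\sqrt{90(n+T)}.
$$

Since $\epsilon/(\mu\sigma)=1/(14\sqrt{n+T})$ and $\sqrt{180}<14$, the algorithm does not stop on this event. ∎

**Proof of Lemma 5.** Note that $\rho\ge1$. Put $j=\lceil\rho^2\rceil$ and $s=4mj\le8m\rho^2$. If $s>\beta^{-2}$, then $6\beta\rho\sqrt m>1$ and there is nothing to prove.

Otherwise let $\xi$ equal $\rho\,\mathrm{sign}(b_i)w_i/\|w_i\|$ with probability $|b_i|\|w_i\|/\rho$. Let $\bar\xi_1$ and $\bar\xi_2$ be independent averages of $j$ independent copies of $\xi$. Each has mean $u$ and expected squared norm at most $1+\rho^2/j\le2$. Together they lie in the span of at most $s$ members of $\mathcal D$, so (A.3) and the symmetry of $E$ give

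$$
|\bar\xi_1'E\bar\xi_2|\le\beta\sqrt s\,\|\bar\xi_1\|\|\bar\xi_2\|.
$$

Taking expectations, $|u'Eu|\le2\beta\sqrt s\le6\beta\rho\sqrt m$. ∎

**Proof of Lemma 6.** Let $\Gamma=H^{-1/2}\Sigma H^{-1/2}\preceq I$, let $\hat\Gamma$ be its sample counterpart, and let $\mathcal D$ consist of the columns of $H^{1/2}$ and $H^{-1/2}$. We work on the event (A.1). The condition on $T_0$ makes $\alpha^2\omega$ as small as required, so the values of $s$ used below are admissible.

*Case (i).* Take for $A$ any symmetric matrix with at most $m$ non-zero elements per row such that

$$
|v'(\hat\Gamma-H^{-1/2}AH^{-1/2})v|\le\alpha\sqrt s\,\|v\|^2
$$

for all $s\le\alpha^{-2}$ and all $s$-sparse $v$. The matrix $\Sigma$ qualifies, and $E=H^{-1/2}(A-\Sigma)H^{-1/2}$ satisfies (A.3) with $\beta=2\alpha$. The vector $w_i=H^{-1/2}(A-\Sigma)e_i=EH^{1/2}e_i$ is $2m$-sparse, so

$$
\|w_i\|^2=w_i'EH^{1/2}e_i\le\beta\sqrt{3m}\,\|w_i\|\,\|H\|^{1/2}.
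$$

Let $Eu=\nu u$, with $\|u\|=1$ and $\nu\ne0$. Then $u=\nu^{-1}\sum_i(H^{-1/2}u)_iw_i$, and $\sum_i|(H^{-1/2}u)_i|\le\sqrt{N\|H^{-1}\|}$. Lemma 5 applies with $\rho\le\beta\sqrt{18m\kappa N}/|\nu|$, and gives

$$
|\nu|\min(1,|\nu|)\le K\alpha^2m\sqrt{\kappa N}.
$$

The right side is below one, so $\|E\|^2\le K\alpha^2\omega$.

*Case (ii).* The vector $\gamma_i=\Gamma H^{1/2}e_i=H^{-1/2}\Sigma e_i$ is a combination of at most $m$ columns of $H^{-1/2}$. Let $\hat\gamma_i$ be the best least squares approximation to $\hat\Gamma H^{1/2}e_i$ by $m$ such columns, found by trying all subsets. Put $w_i=\hat\gamma_i-\gamma_i$. Comparing the fit of $\hat\gamma_i$ with that of $\gamma_i$ gives $\|w_i\|^2\le2w_i'(\hat\Gamma-\Gamma)H^{1/2}e_i$, and so

$$
\|w_i\|\le2\alpha\sqrt{3m\|H\|}. \tag{A.8}
$$

With $\tilde\Gamma=(\hat\gamma_1,\dots,\hat\gamma_N)H^{-1/2}$ and $W=(w_1,\dots,w_N)$, we have $\tilde\Gamma-\Gamma=WH^{-1/2}$.

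Put $\eta=(\kappa/N)^{1/(2m+2)}$. Call an index *heavy* if it belongs to more than $m/\eta$ of the $N$ selected subsets. There are at most $\eta N$ heavy indices. Let $S$ contain all of them, and each other index independently with probability $\eta$. Since $\eta N\ge N^{3/4}$, we have $|S|\le3\eta N$ with probability at least $1-KN^{-2}$.

Let $P$ project on the span of the columns of $H^{-1/2}$ indexed by $S$, and let $P^\perp=I-P$. Define $H^{-1/2}AH^{-1/2}$ as the symmetric part of

$$
P\hat\Gamma P+P^\perp\tilde\Gamma+P\tilde\Gamma'P^\perp.
$$

As $\Gamma=P\Gamma P+P^\perp\Gamma+P\Gamma P^\perp$, the error in spectral norm is at most

$$
\alpha\sqrt{3\eta N}+2\|P^\perp W\|\,\|H^{-1/2}\|. \tag{A.9}
$$

To bound $\|P^\perp W\|$, condition on the observations. Let $\mathcal I_i$ be the union of the true and selected subsets for $\gamma_i$, with heavy indices removed. Each $\mathcal I_i$ has at most $2m$ members, and each index lies in at most $2m/\eta$ of these sets. Greedy colouring splits $\{1,\dots,N\}$ into at most $5m^2/\eta$ classes, within each of which the $\mathcal I_i$ are disjoint.

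Fix a class. The indicators $\iota_i=I(\mathcal I_i\subset S)$ are independent, with means $\eta_i\ge\eta^{2m}$, and $P^\perp w_i=0$ when $\iota_i=1$. With sums taken over the class, put

$$
t=K\eta^{-2m}(\ln N)\max_i\|w_i\|^2,\qquad\Lambda=\sum_iw_iw_i'+tI,
$$

$$
X_i=(1-\iota_i/\eta_i)\Lambda^{-1/2}w_iw_i'\Lambda^{-1/2}.
$$

The $X_i$ are independent with mean zero. Their norms, and the norm of the sum of their expected squares, are at most $b=1/(K\ln N)$. The matrix Bernstein inequality (Tropp, 2012) gives

$$
\Pr\left(\Big\|\sum_iX_i\Big\|>\frac12\right)\le2N\exp\left(-\frac3{28b}\right)\le N^{-3}.
$$

Outside this event, every unit vector $v$ in the range of $P^\perp$ satisfies

$$
\sum_i(w_i'v)^2=\sum_i(1-\iota_i/\eta_i)(w_i'v)^2\le\tfrac12v'\Lambda v,
$$

so that $\sum_i(w_i'v)^2\le t$. There are at most $N$ non-empty classes, so this holds for all of them with probability at least $1-N^{-2}$. Summing over classes and using (A.8), the square of (A.9) is at most

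$$
K\alpha^2\left(\eta N+\kappa\eta^{-2m-1}\ln N\right).
$$

Since $\kappa\eta^{-2m-1}=\eta N$, this is at most $K\alpha^2\omega$. ∎

## Appendix B Proofs of the main results

**Proof of Proposition 1.** By scale equivariance we may take $\sigma_{ii}=1$, so that $\lambda_{\min}(\Sigma)\ge1/\kappa$. If $\sigma_{ij}=0$, then $\hat\rho_{ij}$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^T$, and

$$
\Pr\left(\sqrt T|\hat\rho_{ij}|>c_p(N)\right)\le2e^{-c_p^2(N)/2}=N^{-3+o(1)}.
$$

With probability tending to one all such elements are set to zero, and by Lemma 1(b) every other element has an error of at most $K\sqrt{\ln N/T}$. Bounding the spectral norm by the largest absolute row sum gives the first claim. The second follows from Lemma 1(a). ∎

**Proof of Theorem 1.** We turn an estimator into a test for a planted clique.

*Step 1: sizes.* Set

$$
k=\left\lceil\sqrt{\min(\kappa^2,N)/\bar m_N}\right\rceil,\qquad r=k\left\lceil\sqrt{\ln N}\right\rceil,\qquad n=kr.
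$$

Then $k=o(\sqrt n)$, and $N$ and $T$ are bounded by a polynomial in $n$. Take $q$, $\mu$, $J$ and $\epsilon$ from Lemmas 2 to 4. Every fixed power of $q\ln N$ is $o(\bar m_N)$. Since $J$ and $\ln n$ are of order $\ln N$,

$$
\epsilon k\to0,\qquad\epsilon k\ge K^{-1}(\ln N)^{-7/4}\min(1,k/\sqrt T),\qquad\frac{\delta_{NT}}{\epsilon k}\to0. \tag{B.1}
$$

Divide the vertices into $k$ fixed groups of size $r$, and partition the clique indicator accordingly as $x=(x_1',\dots,x_k')'$. A group contains $j$ or more clique vertices with probability at most $\binom kjk^{-j}\le1/j!$. Hence, with probability tending to one,

$$
\max_g\|x_g\|^2\le\ln N. \tag{B.2}
$$

We condition on $x$ satisfying (B.2), and on a successful outcome of the construction in Lemma 2.

*Step 2: the covariance matrices.* Put

$$
\lambda=\frac1{2\ell q^2},\qquad H=F+\lambda I_\ell,\qquad B_g=\lambda^{1/2}H^{-1/2}C_g.
$$

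By Lemma 2(a), (b) and (d), $U'B_g=I_r$ and

$$
B_g'B_g=I_r+\lambda C_g'(I-\Pi)H^{-1}(I-\Pi)C_g\preceq(1+2\lambda q^2\ell)I_r=2I_r.
$$

The matrix $M=\epsilon\mathcal M(xx')$ satisfies $\|M\|\le\|M\|_F\le2\epsilon k\le1/2$ for large $N$, so Lemma 4 applies. Define

$$
\Sigma_0=I_k\otimes H,\qquad\Sigma_x=\Sigma_0^{1/2}(I-M/4)\Sigma_0^{1/2}.
$$

The diagonal blocks of $\Sigma_x$ equal $H$, and for $g\ne h$ its $(g,h)$ block is

$$
-\frac{\epsilon\lambda}4\,(C_hx_g)(C_gx_h)'.
$$

Consider row $z$ of group $g$. By Lemma 2(c) and (B.2), element $z$ of $C_hx_g$ is non-zero for at most $q\ln N$ values of $h$, and each $C_gx_h$ has at most $q\ln N$ non-zero elements. The row therefore has at most $q+(q\ln N)^2\le m$ non-zero elements.

The diagonal of $\Sigma_x$ is constant, and $\frac78\Sigma_0\preceq\Sigma_x\preceq\frac98\Sigma_0$. Its condition number is thus at most $2/\lambda\le4rq^3\le\kappa$. Its dimension is $k\ell\le krq\le N$. We extend it to dimension $N$ by a diagonal block with the same diagonal value, which leaves the extreme eigenvalues unchanged. The extended matrix belongs to $\mathcal C(m,\kappa)$ under both hypotheses.

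*Step 3: the smallest eigenvalue.* Under the null hypothesis it equals $\lambda$. Under the alternative, $v=k^{-1/2}(I_k\otimes U)x$ is a unit vector with $\Sigma_0v=\lambda v$. Using $U'B_g=I_r$ and (B.2),

$$
v'Mv=\frac\epsilon k\sum_{g\ne h}\|x_g\|^2\|x_h\|^2\ge\epsilon(k-\ln N)\ge\frac{\epsilon k}2.
$$

Therefore

$$
\lambda_{\min}(\Sigma_x)\le v'\Sigma_xv\le\lambda(1-\epsilon k/8). \tag{B.3}
$$

*Step 4: the test.* Apply Lemma 3 to the graph, and then Lemma 4 with $\Psi(\zeta)=1-\zeta/4$. Multiply the resulting vectors by $\Sigma_0^{1/2}$ and append the $N-k\ell$ independent coordinates. This takes time polynomial in $n$, and produces data whose distribution is within $o(1)$ of that of $T$ independent $N(0,\Sigma_x)$ vectors, uniformly in $x$.

Suppose that (1) fails. By the relations among the losses in Section 2.1, there are a polynomial-time estimator $\mathring\lambda$ and a number $p_0<1/4$ such that

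$$
\sup_{\Sigma\in\mathcal C(m,\kappa)}\Pr(L_3>4\delta_{NT})\le p_0
$$

along a subsequence, on which $n$ may be taken to be strictly increasing. Declare a clique when $\mathring\lambda<\lambda(1-\epsilon k/16)$. By (B.1) and (B.3), this decision is correct for large $N$ whenever $L_3\le4\delta_{NT}$. The two error probabilities then sum to at most $2p_0+o(1)$, contrary to Assumption 2.

*Step 5: a sparse inverse.* Use $\Psi(\zeta)=(1-\zeta/4)^{-1}$, multiply by $\Sigma_0^{-1/2}$, and append coordinates with the reciprocal variance. The data are now within $o(1)$ of a sample from $N(0,\Sigma_x^{-1})$. If $L_1\le\delta_{NT}$, then $1/\lambda_{\max}(\mathring\Sigma)$ estimates $\lambda_{\min}(\Sigma_x)$ with relative error at most $2\delta_{NT}$, and the same test applies. ∎

**Proof of Theorem 2.** *Cases (i) and (ii).* Let $J_0=\lceil\log_2(3N^2)\rceil$, and divide the first half of the sample into $J_0+1$ equal batches. Use one batch to estimate the variances, and divide variable $i$ by $(2\hat\sigma_{ii})^{1/2}$. With probability tending to one, the rescaled $\Sigma$ has its diagonal in $[1/3,1]$. It then has condition number at most $3\kappa$, and eigenvalues in $[1/(3N),N]$.

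Put $t_j=2^{-j}N$ and $H_0=2NI_N$. We construct $H_1,\dots,H_{J_0}$ so that

$$
\Sigma+t_jI\preceq H_j\preceq2(\Sigma+t_jI). \tag{B.4}
$$

This holds for $j=0$. If it holds for $j$, then $H_j$ meets the conditions of Lemma 6. When the constant in the condition on $T$ is large enough, a fresh batch gives $A_j$ with $-H_j/8\preceq A_j-\Sigma\preceq H_j/8$. Set

$$
H_{j+1}=A_j+H_j/8+t_{j+1}I.
$$

Then

$$
\Sigma+t_{j+1}I\preceq H_{j+1}\preceq\Sigma+t_{j+1}I+H_j/4\preceq2(\Sigma+t_{j+1}I),
$$

which is (B.4) for $j+1$. The probability that any of these steps fails is $O(N^{-2}\ln N)$.

Since $t_{J_0}\le\lambda_{\min}(\Sigma)$, we obtain $\Sigma\preceq H_{J_0}\preceq4\Sigma$. Apply Lemma 6 once more, with $H_{J_0}$ and the second half of the sample, and undo the scaling. The loss $L_1$ is at most four times the bound in that lemma.

*Case (iii).* Let $\alpha=K_0\sqrt{\ln N/T}$. Take any positive definite $\mathring\Omega$ with at most $m$ non-zero elements per row, whose inverse $\mathring\Sigma$ satisfies

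$$
|v'(\hat\Sigma-\mathring\Sigma)v|\le\alpha\sqrt s\,v'\hat\Sigma v
$$

for all $s\le\alpha^{-2}$ and all $v$ with at most $s$ non-zero elements. The definition is scale equivariant, so we may suppose that $\Omega=\Sigma^{-1}$ has a unit diagonal. Then $\|\Sigma\|\le\kappa$.

Apply Lemma 1(b) to the coordinate vectors. On its event $\Omega$ qualifies, and $v'\hat\Sigma v\le2v'\Sigma v$ for the vectors concerned. Hence $E=\Sigma^{-1/2}\mathring\Sigma\Sigma^{-1/2}-I$ satisfies (A.3) with $\beta=3\alpha$, where $\mathcal D$ now consists of the columns of $\Sigma^{1/2}$.

Put $v_i=\Sigma^{1/2}\mathring\Omega e_i$ and $w_i=\Sigma^{1/2}(\Omega-\mathring\Omega)e_i$. These lie in the span of the same $2m$ members of $\mathcal D$, and satisfy $Ev_i=w_i$ and $\|v_i+w_i\|=1$. Thus $\|w_i\|\le\beta\sqrt{2m}\,(1+\|w_i\|)$, which gives $\|w_i\|\le2\beta\sqrt{2m}$.

If $Eu=\nu u$ with $\|u\|=1$ and $\nu\ne0$, then

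$$
\sum_i(\Sigma^{1/2}u)_iw_i=\left[I-(I+E)^{-1}\right]u=\frac\nu{1+\nu}\,u.
$$

Here $|\nu|/(1+\nu)\ge\frac12\min(1,|\nu|)$ and $\sum_i|(\Sigma^{1/2}u)_i|\le\sqrt{\kappa N}$. Lemma 5 yields $\min(1,|\nu|)^2\le K\alpha^2m\sqrt{\kappa N}$. The right side is below one, and the result follows. ∎

**Proof of Corollary 1.** We have $\delta_{NT}=N^{-\gamma^*+o(1)}$, where $\gamma^*=\frac12\max\{0,b-\min(2a,1)\}$. By Theorem 1, no polynomial-time estimator attains an exponent above $\gamma^*$. By Proposition 1, every positive exponent below $\gamma^*$ is attained, by the MT estimator if $a\le1/2$ and by $\hat\Sigma$ otherwise. The last statement follows from Theorem 2(i). ∎

## Appendix C An overview of the techniques used

### C.1 Locally decodable codes

Locally decodable codes were defined by Katz and Trevisan (2000). Isolating one character by reading a coset of a subgroup is the principle of matching vector codes (Efremenko, 2012; Dvir, Gopalan and Yekhanin, 2011). The use of lattice points on a sphere goes back to Behrend (1946), and also appears in the latter paper. Lemma 2 adds two features needed here. Splitting the frequencies into binary digits makes the length of the code nearly linear. The equation of the sphere makes the code lie in the null space of a sparse matrix with a spectral gap. The random subset in Lemma 6 is suggested by the Katz–Trevisan lower bound for codes with a bounded number of queries.

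### C.2 Average-case reductions

Lemma 3 is not new. It combines devices of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). Adding complementary Gaussian noise after a linear contraction is used by Brennan and Bresler (2020). They also obtain negatively spiked covariance matrices, through an inverse Wishart approximation that needs a sample size above the cube of the dimension involved. To our knowledge, the recursion (A.5)–(A.6), which handles perturbations of any rank and sign without that restriction, is new.

### C.3 Upper bounds

Lemma 5 uses Maurey's sampling argument (Pisier, 1981), which Oliveira (2016) applies to quadratic forms. Reweighting a structured covariance estimator by a preliminary estimate goes back to Anderson (1973). Gradual preconditioning, as in (B.4), is used by Li, Miller and Peng (2013) and Kamath et al. (2019).
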